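\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{From pointwise to uniform sharpness: How many strata must be checked?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of covariate-conditional bounds is sharp when one underlying distribution attains the bounds in all strata. We ask whether it is enough to attain them a few strata at a time. Our setting is the instrumental variable model with a binary exposure and outcome, an $m$-level instrument, no monotonicity assumption, and a finite exogenous covariate that affects only the outcome. We prove that it suffices to check all sets of $2^m-m$ strata, and that no smaller number suffices. If each attaining distribution must also reproduce the data in the remaining strata, the number becomes $1$ for $m=2$ and $4$ for $m=3$, but stays $2^m-m$ for every $m\ge4$. The counterexamples fill open sets of strictly positive laws. When $m$ is unrestricted, every $0/1$ polytope without a constant coordinate occurs, after rescaling, as the joint identified set of the conditional effects. In particular, with an even number $k$ of equally likely strata, the average effect can be point identified while any $k/2$ conditional effects range freely over Balke--Pearl intervals of width at least $1-2/\sqrt{k}$.
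\end{abstract}

\section{Introduction}

An instrumental variable (IV) rarely identifies an average causal effect by itself, but it does bound it \citep{robins,manski}. For a binary exposure and outcome, the sharp bounds were found by \citet{bp} for a binary instrument and by \citet{rr14} for a categorical one. When a covariate is measured, the bounds can be computed within its strata and then averaged \citep{cai,levis}.

\citet{jgss} pointed out that the averaged bounds need not be sharp once the position of the covariate in a causal graph is assumed. They call conditional bounds \emph{pointwise sharp} if each can be approached separately, and \emph{uniformly sharp} if a single underlying distribution approaches all of them. Their Proposition 2 equates sharpness of the averaged bound with uniform sharpness. Their Proposition 4 verifies this property in a binary IV model whose covariate is a confounded parent of both exposure and outcome.

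This leaves two questions. First, can uniform sharpness be replaced by a condition on a few strata at a time? Second, why does it fail? Pointwise sharpness uses the data of one stratum only, so the data of another stratum may simply rule the bound out. A different possibility is that every conditional bound remains attainable given \emph{all} the data, and yet the bounds conflict with each other.

In this article we answer both questions for an exogenous covariate that affects only the outcome. For every size of the instrument, and with or without the data of the other strata, we find exactly how many strata must be checked together (Proposition~\ref{p:order}). The general upper bound comes from Helly's theorem, and the main work is a matching construction. We then show that, with enough instrument levels, the conflicts can follow any pattern and can cost the entire width of the averaged bounds (Proposition~\ref{p:univ} and its corollaries).

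Covariates excluded from the exposure equation have been used for identification by \citet{vy} and for bounding by \citet{hy}, in both cases with a monotone selection model. The same graph describes a Bell experiment with outcome communication \citep{chaves}. The distinction between pointwise and uniform sharpness also arises for distributions of treatment effects \citep{fr} and for marginal treatment effects \citep{hy}. Failures of joint attainment across \emph{exposure arms} are known for categorical IV models \citep{song} and for sensitivity models with several environments \citep{qx}. Our results concern joint attainment across strata. To our knowledge, neither the required number of strata nor the possible patterns of conflict have been determined before.

\section{Preliminaries and Notation}

Let $X$ be an exposure, $Y$ an outcome, and $S$ a covariate with levels $1,\dots,k$ and probabilities $p_s>0$. A causal model $G$ is a set of underlying distributions $Q$, each of which induces an observed law. We call $Q$ \emph{compatible} with an observed law $P$ if it induces $P$. The estimands are
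\[
\theta_s(Q)=\E_Q[Y(1)-Y(0)\mid S=s],\qquad \theta(Q)=\sum_s p_s\theta_s(Q).
\]
Let $[L_s,L_s+W_s]$ be valid bounds for $\theta_s$ computed from the observed law in stratum $s$. The covariate-averaged lower bound is $\bar L=\sum_s p_sL_s$, and the averaged interval has width $\bar W=\sum_s p_sW_s$. The covariate-optimal lower bound $L^{co}$ is the infimum of $\theta(Q)$ over compatible $Q$.

\section{Definitions}

We fix an observed law $P$ of the model and define sharpness at that law.

\begin{definition}
A set $J$ of strata is \textbf{locally attainable} if some $Q\in G$ reproduces the observed law given $S=s$ and has $\theta_s(Q)=L_s$, for every $s\in J$. It is \textbf{globally attainable} if such a $Q$ can be chosen compatible with $P$.
\end{definition}

\begin{definition}
The conditional lower bounds are \textbf{locally $j$-wise sharp} if every set of at most $j$ strata is locally attainable, and \textbf{globally $j$-wise sharp} if every such set is globally attainable. They are \textbf{uniformly sharp} if the set of all strata is globally attainable.
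\end{definition}

In the model of Section~\ref{s:iv}, all infima are taken over polytopes and are attained. There, local $1$-wise sharpness and uniform sharpness are the two notions of \citet{jgss}, read at a single law. Since $\theta-\bar L=\sum_s p_s(\theta_s-L_s)$ has nonnegative terms, uniform sharpness is then equivalent to $L^{co}=\bar L$, as in their Proposition 2.

\section{General Results}

Global sharpness of any order limits the loss from averaging.

\begin{proposition}\label{p:gap}
Under any causal model, if the conditional lower bounds are globally $j$-wise sharp for some $1\le j\le k$, then $L^{co}-\bar L\le(1-j/k)\bar W$.
\end{proposition}

\begin{proof}
Let $J$ consist of the $j$ strata with the largest values of $p_sW_s$. A compatible $Q$ that attains the bounds in $J$ has $\theta(Q)-\bar L\le\sum_{s\notin J}p_sW_s\le(1-j/k)\bar W$.
\end{proof}

Corollary~\ref{c:gap} will show that the factor $1-j/k$ cannot be improved for any $j$ and $k$.

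\subsection{Example}

In the first example of \citet{jgss}, $S$ is itself an instrument. One stratum has $(X,Y)=(0,1)$ surely and the other has $(X,Y)=(1,1)$ surely, giving conditional lower bounds $-1$ and $0$. Together the two strata identify both conditional effects as $0$. The bound $-1$ is thus locally but not globally attainable, so this failure is already visible in one conditional effect. The examples below are of the other kind.

\section{IV setting}\label{s:iv}

\subsection{Preliminaries and Notation}

Let $X$ and $Y$ be binary, and let $Z$ have $m\ge2$ levels, each of positive probability. Let $G^\circ$ be the model
\[
z=g_Z(\epsilon_z),\qquad s=g_S(\epsilon_s),\qquad x=g_X(u,z,\epsilon_x),\qquad y=g_Y(u,x,s,\epsilon_y),
\]
where the unmeasured variable $U$ and the errors are mutually independent and otherwise unrestricted. Its graph is that of Proposition 4 of \citet{jgss} without the arrows $U\to S$ and $S\to X$.

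A unit has a \emph{compliance type} $\xi=(X(z))_z\in\{0,1\}^m$. Its responses in stratum $s$ are recorded by $A_s=Y(1,s)$ and $B_s=1-Y(0,s)$, so that $\theta_s=\E A_s+\E B_s-1$. As usual \citep{bp,sachs}, we identify $Q$ with the joint law of $\xi$ and these responses. This law is arbitrary, and the variables are independent of $(Z,S)$. Apart from the margins of $Z$ and $S$, the observed law is the \emph{table}
\[
\pi_z=P(X=1\mid z),\qquad a^s_z=P(X=1,Y=1\mid z,s),\qquad b^s_z=P(X=0,Y=0\mid z,s).
\]
Open sets of tables refer to these $m(2k+1)$ coordinates. A table is \emph{strictly positive} if all the probabilities $P(x,y\mid z,s)$ are positive.

Write $\one$ for the all-ones vector, $e_i$ for the unit vectors, and $|\alpha|$ for the mass of a measure. A law $\mu$ on $\{0,1\}^m$ \emph{fits} $(a,b)$ \emph{with effect} $\vartheta$ if there are measures $\alpha,\beta$ such that
\begin{equation}\label{e:fit}
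0\le\alpha,\beta\le\mu,\qquad \sum_\xi\alpha(\xi)\xi=a,\qquad \sum_\xi\beta(\xi)(\one-\xi)=b,\qquad \vartheta=|\alpha|+|\beta|-1.
\end{equation}

\begin{lemma}\label{l:glue}
Let $J$ be a nonempty set of strata. Some $Q\in G^\circ$ reproduces the table in every $s\in J$ with $\theta_s=\vartheta_s$ if and only if a single law $\mu$ with mean $\pi$ fits $(a^s,b^s)$ with effect $\vartheta_s$ for every $s\in J$.
\end{lemma}

\begin{proof}
Given $Q$, take $\mu(\xi)=Q(\xi)$, $\alpha_s(\xi)=Q(\xi,A_s=1)$ and $\beta_s(\xi)=Q(\xi,B_s=1)$. Conversely, draw $\xi$ from $\mu$. For $s\in J$, draw $A_s$ and $B_s$ independently given $\xi$, with means $\alpha_s(\xi)/\mu(\xi)$ and $\beta_s(\xi)/\mu(\xi)$. Set the other responses to zero.
\end{proof}

From now on, $[L_s,L_s+W_s]$ is the set of effects with which some law of mean $\pi$ fits $(a^s,b^s)$. We call it the \emph{Balke--Pearl interval} of the stratum for every $m$. These bounds are valid and locally $1$-wise sharp by construction. By \eqref{e:fit}, they lie within the \emph{natural bounds} of \citet{robins} and \citet{manski},
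\begin{equation}\label{e:nat}
\max_z a^s_z+\max_z b^s_z-1\ \le\ \theta_s\ \le\ \min_z(a^s_z+1-\pi_z)+\min_z(b^s_z+\pi_z)-1 .
\end{equation}
Hence a natural bound that is attained equals the corresponding Balke--Pearl bound.

Among the ways of making an exogenous $S$ a parent of $X$, $Y$ or both, $G^\circ$ is the only one in which globally attainable bounds can conflict. With both arrows, each stratum may use its own $\mu$, and uniform sharpness always holds. Without $S\to Y$, every $\theta_s$ equals $\theta$, so a minimizer of $\theta$ attains every globally attainable bound.

\subsection{Results}

Let $h_{\rm loc}(m)$ be the least $j\ge1$ such that local $j$-wise sharpness implies uniform sharpness, for every $k$ and every observed law of $G^\circ$ with an $m$-level instrument. Define $h_{\rm glob}(m)$ in the same way from global $j$-wise sharpness. Clearly $h_{\rm glob}\le h_{\rm loc}$.

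\begin{proposition}\label{p:order}
For the conditional Balke--Pearl bounds under $G^\circ$ and every $m\ge2$,
\[
h_{\rm loc}(m)=2^m-m,\qquad
h_{\rm glob}(m)=\begin{cases}1,&m=2,\\ 4,&m=3,\\ 2^m-m,&m\ge4.\end{cases}
\]
For either notion, if the value $h$ exceeds $1$, there is a nonempty open set of strictly positive tables with $h$ strata at which the bounds are $(h-1)$-wise sharp but $L^{co}>\bar L$.
\end{proposition}

The proof is in the Supplementary Materials. For $m\ge4$ the idea is to partition the cube of compliance types into $m$ edges, one in each direction, and the remaining $2^m-2m$ vertices. Each part is given a stratum whose bound is attained when that part has slightly more than its uniform share of the population. Not all parts can have more than their share. All but one can, because moving mass along the $m$ edges restores the $m$ observed exposure probabilities.

With two binary instruments ($m=4$), every $11$ strata may therefore be globally attainable while the averaged bound is not sharp. With three binary instruments, the same holds for every $247$ strata.

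By Proposition~\ref{p:gap}, the loss is at most $\bar W/k$ when every $k-1$ strata are globally attainable. The next result uses more instrument levels to control the whole joint identified set, and it produces large losses. It is in the spirit of universality theorems for $0/1$ polytopes such as that of \citet{bs}.

\begin{proposition}\label{p:univ}
Let $k\ge2$, and let $K\subseteq\{0,1\}^k$ be a set of $n$ points on which every coordinate takes both values. For every integer $1\le M\le2^{k-1}$ there is a table of $G^\circ$, with $k$ strata and $1+n+M$ instrument levels, at which every Balke--Pearl interval has width $w=M/(n+M)$ and
\[
\bigl\{(\theta_1(Q),\dots,\theta_k(Q)):Q\text{ compatible}\bigr\}=(L_1,\dots,L_k)+w\conv K .
\]
\end{proposition}

This is also proved in the Supplementary Materials. The Balke--Pearl and natural bounds coincide at the tables constructed there.

\begin{corollary}
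Let $k\ge2$, and let $\Delta$ be a family of sets of strata that contains all singletons and is closed under taking subsets. For some $m$ and some law of $G^\circ$, the globally attainable sets are exactly the members of $\Delta$.
\end{corollary}

\begin{proof}
Let $K$ consist of the indicator vectors of the complements of the members of $\Delta$. A point of $\conv K$ vanishes on $J$ if and only if it is an average of points of $K$ that do. Such points exist if and only if $J\in\Delta$.
\end{proof}

\begin{corollary}\label{c:gap}
Let $1\le j<k$ and let $S$ be uniform. There is a law of $G^\circ$ with $m=1+\binom kj+2^{k-1}$ at which:
\begin{enumerate}
\item[(a)] every Balke--Pearl interval has width at least $1-2/\sqrt k$;
\item[(b)] the lower bounds are globally $j$-wise sharp, and any $\min(j,k-j)$ conditional effects can take arbitrary values in their intervals under one compatible $Q$;
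\item[(c)] $\theta$ is point identified and equals $\bar L+(1-j/k)\bar W$.
\end{enumerate}
For every $\varepsilon>0$ there is also a strictly positive table satisfying (a) and (b) at which every compatible value of $\theta$ is within $\varepsilon$ of $\bar L+(1-j/k)\bar W$.
\end{corollary}

\begin{proof}
Let $K$ consist of the vectors with exactly $j$ zeros, and take $M=2^{k-1}$. Then $n=\binom kj\le2^k/\sqrt k$ and $w\ge1-n/M$, which gives (a). The zeros may be placed anywhere, and any binary values on $\min(j,k-j)$ coordinates extend to a point of $K$. This gives (b). Every point of $\conv K$ has coordinate sum $k-j$, which gives (c).

For the last claim, mix this table with weight $\eta>0$ of the table whose cells all equal $1/4$. The added table is generated by equal numbers of always-takers and never-takers. Their unobserved responses are free, so its conditional effects range independently over its natural bounds $[-1/2,1/2]$. It does not depend on $z$, so the natural bounds of the mixture are the mixtures of the natural bounds. They are attained by mixing the underlying distributions, and (a) and (b) persist. As $\eta\to0$, every limit point of compatible distributions is compatible with the original table. By compactness, all compatible values of $\theta$ converge to the value in (c). The bounds converge as well.
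\end{proof}

\subsection{Examples}

\subsubsection{Three strata at a time, but not four}

Let $m=3$ and $\pi=(\frac12,\frac12,\frac12)$, and label four strata by the types $v=111,110,101,100$. For the first three set $a^v=v/7$ and $b^v=0$. For the last set $a^v=0$ and $b^v=(\one-v)/7$. By \eqref{e:fit}, a law $\mu$ fits stratum $v$ at its natural bound $-6/7$ if and only if $\mu(v)\ge1/7$. The four types have total mass $\pi_1=1/2<4/7$, so the four bounds cannot all be attained.

Now give $v$ and $\one-v$ mass $1/14$ each, and give the other six types mass $1/7$ each. This law has mean $\pi$ and attains the bounds in the other three strata. It also fits stratum $v$: let $\alpha$ put mass $1/14$ on $v$ and on each of two nonzero types that sum to $v$. For $v=100$, do the same with $\beta$ and complemented types. The bounds are thus globally $3$-wise sharp but not uniformly sharp.

\subsubsection{Identification of the average only}

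Proposition~\ref{p:univ} with $K=\{10,01\}$ and $M=1$ gives the following table.
\[
\begin{array}{c|ccccc}
z&3\pi_z&3a^1_z&3a^2_z&3b^1_z&3b^2_z\\\hline
1&0&0&0&2&0\\
2&1&1&0&1&0\\
3&1&0&1&1&0\\
4&2&1&1&1&0
\end{array}
\]
The Balke--Pearl intervals are $[0,\frac13]$ and $[-\frac23,-\frac13]$, and the data of the other stratum narrow neither of them. Nevertheless, $\theta_1+\theta_2=-\frac13$ under every compatible $Q$. For uniform $S$ the averaged interval is $[-\frac13,0]$, while $\theta$ is identified as $-\frac16$.

\section{Conclusions}

For a finite exogenous covariate that affects only a binary outcome, the criterion of uniform sharpness can be reduced to sets of $2^m-m$ strata. From four instrument levels on it can be reduced no further, even when every check uses the full observed law. A binary instrument is exceptional: bounds that are separately attainable given all the data are then jointly attainable. Experience with all-binary models therefore gives no warning of the conflicts found here.

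With larger instruments, even the best possible interval for each conditional effect can say little about their average. Our examples with the largest losses use exponentially many instrument levels in $k$. We have not determined the largest loss when both $m$ and $j$ are fixed, nor treated continuous covariates or monotone compliance.

\appendix
\section{Supplementary Materials}

\subsection{Upper bounds in Proposition~\ref{p:order}}

We use two published results.
\begin{itemize}
\item \citet{helly}: if every at most $d+1$ members of a finite family of convex sets in $\mathbb R^d$ have a common point, then all members do.
\item \citet{rr14}: in the IV model with binary $X,Y$ and finite $Z$, the pairs $(\E Y(0),\E Y(1))$ compatible with an observed law form a rectangle.
\end{itemize}

Let $\mathcal A$ be the affine space of signed measures on $\{0,1\}^m$ with mass $1$ and mean $\pi$. It has dimension $2^m-m-1$, and $\E_\mu\phi$ is constant on $\mathcal A$ exactly when $\phi$ is an affine function of $\xi$. Let $\mathcal D_s\subseteq\mathcal A$ be the set of laws that fit $(a^s,b^s)$, and let $\mathcal C_s\subseteq\mathcal D_s$ be the set of those that fit it with effect $L_s$. Both are nonempty polytopes. Put $\mathcal D=\bigcap_s\mathcal D_s$.

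By Lemma~\ref{l:glue}, $J$ is locally attainable if and only if $\bigcap_{s\in J}\mathcal C_s$ is nonempty, and globally attainable if and only if this intersection meets $\mathcal D$. Uniform sharpness means that all the $\mathcal C_s$ have a common point. Helly's theorem gives $h_{\rm glob}(m)\le h_{\rm loc}(m)\le2^m-m$.

To do better for $m\le3$, we describe $\mathcal C_s$ inside $\mathcal D$. Let $a_s^*$ and $b_s^*$ be the minima of $|\alpha|$ and $|\beta|$ in \eqref{e:fit} for stratum $s$, taken over all $\mu\in\mathcal D_s$. The rectangle property gives $L_s=a_s^*+b_s^*-1$. So $\mu\in\mathcal D$ lies in $\mathcal C_s$ if and only if it admits both $|\alpha|\le a_s^*$ and $|\beta|\le b_s^*$. By linear programming duality, the least $|\alpha|$ that $\mu$ admits is
\[
\max_{\lambda\in\mathbb R^m}\ \bigl\{\lambda\cdot a^s-\E_\mu(\lambda\cdot\xi-1)_+\bigr\}.
\]
The objective is affine on each closed cell of the arrangement of hyperplanes $\{\lambda:\lambda\cdot\xi=1\}$, $\xi\ne0$. These cells contain no lines, so the maximum is attained at a vertex, where $\lambda\cdot\xi=1$ for $m$ linearly independent types. The same holds for $\beta$ with $\one-\xi$ in place of $\xi$. Thus $\mathcal C_s\cap\mathcal D$ is cut out of $\mathcal D$ by finitely many \emph{attainment inequalities} $\E_\mu\phi\ge c$, where $\phi$ is $(\lambda\cdot\xi-1)_+$ or $(\lambda\cdot(\one-\xi)-1)_+$ for such a vertex $\lambda$. Adjusting $c$, we may add an affine function to $\phi$ or multiply it by a positive constant. Inequalities with affine $\phi$ may be dropped, since $\mathcal C_s$ is nonempty.

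\paragraph{The case $m=2$.} The vertices are $(1,0)$, $(0,1)$ and $(1,1)$, so only $\phi=\xi_1\xi_2$ remains. A law that maximizes the proportion of always-takers over $\mathcal D$ therefore lies in every $\mathcal C_s$ that meets $\mathcal D$. Hence $h_{\rm glob}(2)=1$. This is the one-parameter family of compliance laws analysed by \citet{rr10}.

\paragraph{The case $m=3$.} A plane through three vertices of the cube contains a facet, contains two opposite edges, or passes through the three neighbours of a vertex $v$. Among planes that avoid the origin, the first kind gives an affine $\phi$. The second kind is $\xi_i+\xi_j=1$ and gives $\xi_i\xi_j$. The third kind gives the indicator $\delta_v$ of $v$, up to the adjustments above. Complementing $\xi$ preserves this list modulo affine functions.

\begin{lemma}\label{l:three}
If a nontrivial nonnegative combination $g=\sum_v y_v\delta_v+\sum_{i<j}y_{ij}\xi_i\xi_j$ is affine on $\{0,1\}^3$, then three or four of the functions with positive coefficient have an affine sum.
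\end{lemma}

\begin{proof}
Suppose that all $y_{ij}$ vanish. Then $g$ is a nonzero nonnegative affine function, so it is positive on some facet. The four indicators of the vertices of that facet sum to $\xi_i$ or $1-\xi_i$.

Otherwise assume $y_{12}>0$. Let $u_0=y_{000}+y_{111}$ and $u_i=y_{e_i}+y_{\one-e_i}$. Summing $g$ against $(-1)^{\xi_1+\xi_2+\xi_3}$ shows that the even and the odd vertices each carry half of the weight $\sum_v y_v$. Summing it against $(-1)^{\xi_i+\xi_j}$ gives
\[
u_i+u_j-u_0-u_l=2y_{ij},\qquad\{i,j,l\}=\{1,2,3\}.
\]
Adding two such equations gives $u_1=u_0+y_{12}+y_{13}>0$, and likewise $u_2>0$. Also $u_1+u_2>u_0+u_3$. The pairs $\{100,011\}$ and $\{010,101\}$ thus each carry weight, and together they carry more than half of it. Both parities therefore occur among their weighted vertices, and we can choose one weighted vertex from each pair with opposite parities. The choice is $\{100,101\}$ or $\{011,010\}$. The two indicators and $\xi_1\xi_2$ then sum to $\xi_1$ or $\xi_2$.
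\end{proof}

Suppose that the bounds are globally $4$-wise sharp but not uniformly sharp. From the inequalities defining $\mathcal D$ and all the attainment inequalities, choose a minimal system that is infeasible on $\mathcal A$. Since $\dim\mathcal A=4$, it has at most five members. It must contain attainment inequalities from five different strata, so it consists of exactly five of them, say $g_i(\mu)=\E_\mu\phi_i-c_i\ge0$.

By Farkas' lemma and minimality, there are $y_i>0$ with $\sum_i y_ig_i\equiv-1$ on $\mathcal A$. In particular $\sum_i y_i\phi_i$ is affine. Lemma~\ref{l:three} gives a nonempty proper subset $I$ of the indices such that $\sum_{i\in I}g_i$ is constant on $\mathcal A$. This constant is nonnegative, because the subsystem $I$ is feasible. Subtract $(\min_{i\in I}y_i)\sum_{i\in I}g_i$ from $\sum_i y_ig_i$. The result is a negative constant written as a nonnegative combination of at most four of the $g_i$, which contradicts minimality. Hence $h_{\rm glob}(3)\le4$.

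\subsection{Lower bounds in Proposition~\ref{p:order}}

Let $\mu^0$ be the uniform law on $\{0,1\}^m$. By a \emph{face} we mean a vertex of the cube or, when $m\ge3$, an edge. A face has at least two fixed coordinates. Call it \emph{splittable} if two of its fixed coordinates have the same value.

\begin{lemma}\label{l:face}
For every face $F$ there are a point $(a^F,b^F)\in(0,\frac12)^{2m}$ and a linear function $c_F$ with $c_F(a^F,b^F)=\mu^0(F)$, together with neighbourhoods of $(a^F,b^F)$ and of $\mu^0$, such that the following hold for all $(a,b)$ in the first neighbourhood.
\begin{enumerate}
\item[(i)] Every law $\mu$ that fits $(a,b)$ at the natural lower bound has $\mu(F)\ge c_F(a,b)$.
\item[(ii)] Every law $\mu$ in the second neighbourhood with $\mu(F)\ge c_F(a,b)$ fits $(a,b)$ at the natural lower bound.
\item[(iii)] If $F$ is splittable, every law in the second neighbourhood fits $(a,b)$ with some effect.
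\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $\xi$ by $\one-\xi$ exchanges the roles of $a$ and $b$ in \eqref{e:fit}. Using this and permuting coordinates, we may assume that $F$ lies in $H=\{\xi:\xi_1=1\}$, and that it has a second coordinate fixed at $1$ if it is splittable. Let $I_0$ and $I_1$ be the sets of coordinates other than the first that $F$ fixes at $0$ and at $1$. Define $\lambda$ by
\[
\lambda\cdot\xi=\xi_1-\sum_{i\in I_0}\xi_i-\sum_{i\in I_1}(\xi_1-\xi_i).
\]
On $H$ this is one minus the Hamming distance to $F$. It equals $1$ on $F$, equals $0$ on the set $N$ of points of $H$ at distance one from $F$, and is negative on the rest of $H$.

The set $N$ spans $\lambda^\perp$. To see this, fix $v\in F$. The span of $N\cup\{v\}$ contains $e_i$ for $i\in I_0\cup I_1$, because flipping coordinate $i$ of $v$ gives a point of $N$. If $F$ is an edge, the span also contains its direction, because $N$ contains a parallel edge. As $v_1=1$, the span is all of $\mathbb R^m$, and so $N\subseteq\lambda^\perp$ has rank $m-1$.

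Let $\alpha^0$ equal $\mu^0$ on $F$, $\mu^0/2$ on $N$, and zero elsewhere. Let $\beta^0$ equal $\mu^0/2$ off $H$ and zero on $H$. Put
\[
a^F=\sum_\xi\alpha^0(\xi)\xi,\qquad b^F=\sum_\xi\beta^0(\xi)(\one-\xi)=(\tfrac14,\tfrac18,\dots,\tfrac18),\qquad c_F(a,b)=\lambda\cdot a .
\]
Then $c_F(a^F,b^F)=\mu^0(F)$. Since $F\cup N\subseteq H$ spans $\mathbb R^m$ and $N$ is nonempty, we have $0<a^F_z<a^F_1<\frac12$ for $z\ne1$. So $\max_z a_z=a_1$ for $a$ near $a^F$.

(i) The natural bound requires $|\alpha|=a_1$, so $\alpha$ is supported on $H$. Then $\lambda\cdot a\le\alpha(F)\le\mu(F)$.

For (ii) and (iii) we use the following observation. Suppose a vector is a combination of finitely many given vectors with all weights in $(0,2^{-m})$. Applying a fixed linear right inverse, every nearby vector in their span is a combination with nearby weights. These weights are positive, and they are smaller than all the masses of any law close enough to $\mu^0$.

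(ii) The vectors $\one-\xi$ with $\xi\notin H$ span $\mathbb R^m$. The observation gives $0\le\beta\le\mu$ supported off $H$ and representing $b$, so $|\beta|=b_1=\max_z b_z$. On $F$ set $\alpha=(\lambda\cdot a)\mu/\mu(F)$, which lies between $0$ and $\mu$. The remainder $a-\sum_{\xi\in F}\alpha(\xi)\xi$ belongs to $\lambda^\perp$ and is close to $\sum_{\xi\in N}\alpha^0(\xi)\xi$. The observation extends $\alpha$ to $N$ so that it represents $a$. Its support is in $H$, so $|\alpha|=a_1$.

(iii) For each $\xi\in F$, lower $\alpha^0(\xi)$ by $2^{-m}/8$ and raise both $\alpha^0(e_1)$ and $\alpha^0(\xi-e_1)$ by that amount. The new measure still represents $a^F$. The type $e_1$ is not in $F$, because $F$ has two coordinates fixed at $1$, and $\xi-e_1$ is not in $H$. As $|F|\le2$, the new measure is at most $\frac78\mu^0$ everywhere. Its support contains $F\cup N$ and therefore spans $\mathbb R^m$. The observation supplies $\alpha$, and $\beta$ is chosen as in (ii).
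\end{proof}

Now suppose that $F_1,\dots,F_k$, with $k\ge2$, are disjoint faces such that
\begin{enumerate}
\item[(A)] their indicators sum to an affine function $g$;
\item[(B)] any $k-1$ of the indicators are linearly independent modulo affine functions;
\item[(C)] at least one face is splittable.
\end{enumerate}
Consider tables near the one with $\pi=\one/2$ and $(a^s,b^s)=(a^{F_s},b^{F_s})$. They are strictly positive. Write $c_s=c_{F_s}(a^s,b^s)$. At the central table, $\sum_s c_s=g(\pi)$. Since each $c_{F_s}$ is a nonzero linear function, the nearby tables with
\begin{equation}\label{e:over}
\sum_s c_s>g(\pi)
\end{equation}
form a nonempty open set. Fix one of them, close enough to the central table.

Let $t$ be any stratum. By (B), the mass of a signed measure, its first moments and its values on the faces $F_s$, $s\ne t$, are linearly independent functionals. Hence there is a law $\mu^t$ near $\mu^0$ with mean $\pi$ and $\mu^t(F_s)=c_s$ for all $s\ne t$. By Lemma~\ref{l:face}(ii), it fits all these strata at their natural lower bounds. As $t$ is arbitrary, every $L_s$ equals the natural bound. If $F_t$ is splittable, $\mu^t$ also fits stratum $t$, by Lemma~\ref{l:face}(iii).

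By (C) and Lemma~\ref{l:glue}, the table therefore belongs to $G^\circ$. Its bounds are locally $(k-1)$-wise sharp, and they are globally $(k-1)$-wise sharp if all the faces are splittable. They are not uniformly sharp: by Lemma~\ref{l:face}(i), a law of mean $\pi$ attaining all the bounds would satisfy $g(\pi)=\sum_s\mu(F_s)\ge\sum_s c_s$, contrary to \eqref{e:over}.

It remains to choose the faces. Any partition of the cube into $m$ edges of different directions and $2^m-2m$ vertices has $2^m-m$ parts and satisfies (A) with $g=1$. It also satisfies (B). An affine combination of indicators, meaning one that is affine in $\xi$, is constant along an edge in each direction and hence constant. If it omits one part, it is zero.
\begin{itemize}
\item For $m\ge4$, use the partition with edges $\{e_{i+1},e_i+e_{i+1}\}$, indices modulo $m$. Every part has at least three fixed coordinates and is splittable. Thus $h_{\rm glob}(m)\ge2^m-m$.
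\item For $m=3$, the partition $\{000,001\}$, $\{010,110\}$, $\{101,111\}$, $\{011\}$, $\{100\}$ gives $h_{\rm loc}(3)\ge5$.
\item For $m=3$, the four vertices with $\xi_1=1$ are splittable and satisfy (A) with $g=\xi_1$. They satisfy (B), since an affine function that vanishes on the opposite facet and at one more vertex is zero. Thus $h_{\rm glob}(3)\ge4$.
\item For $m=2$, the vertices $11$ and $10$ satisfy (A)--(C) with $g=\xi_1$. Thus $h_{\rm loc}(2)\ge2$.
\end{itemize}
This completes the proof of Proposition~\ref{p:order}. \qed

\subsection{Proof of Proposition~\ref{p:univ}}

In this proof vectors are indexed by strata: $A=(A_s)_s$, $B=(B_s)_s$, $a_z=(a^s_z)_s$ and $b_z=(b^s_z)_s$. Choose a set $T$ of $M$ vectors in $\{0,1\}^k$ with first coordinate zero, and put
\[
\rho=\frac1{n+M},\qquad \sigma=\sum_{v\in K}v,\qquad \bar b=\rho\Bigl(ne_1+\sum_{t\in T}t\Bigr).
\]
The instrument has a level $z_\circ$, a level $z_v$ for each $v\in K$, and a level $z'_t$ for each $t\in T$. The table is
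\[
\begin{array}{c|ccc}
z&\pi_z&a_z&\bar b-b_z\\\hline
z_\circ&0&0&0\\
z_v&\rho&\rho v&\rho e_1\\
z'_t&n\rho&\rho\sigma&(n-1)\rho e_1+\rho t
\end{array}
\]
Write $\ell=\rho\sigma+\bar b-\one$, and note that $w=M\rho$.

\paragraph{Every point of $\ell+w\conv K$ is compatible.} Fix $u\in K$, and divide the population into $n+M$ groups of mass $\rho$. For $v\in K$, the group $R_v$ has $(A,B)=(v,e_1)$. For $t\in T$, the group $R'_t$ has $(A,B)=(u,t)$. At $z_\circ$ nobody is exposed. At $z_v$ only $R_v$ is exposed. At $z'_t$ the exposed groups are $R'_t$ and all the $R_v$ with $v\ne u$. This produces the displayed table whatever $u$ is, and its vector of effects is $\E A+\E B-\one=\ell+wu$. Mixing over $u$ gives all of $\ell+w\conv K$.

\paragraph{No other point is compatible.} Take any compatible $Q$, and let $E_z$ be the event $\{X(z)=1\}$. All statements about events hold up to null sets. Level $z_\circ$ gives $\E B=\bar b$. Hence the last column of the table is $\E[B;E_z]$, and the event $R=\{B_1=1\}$ has probability $n\rho$.

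A binary random vector whose mean is a vertex of the cube is constant. So $(A,B)=(v,e_1)$ on $E_{z_v}$. These $n$ events are thus disjoint subsets of $R$, each of probability $\rho$, and they partition $R$. It follows that
\begin{equation}\label{e:R}
A\in K\text{ and }B=e_1\text{ on }R,\qquad \E[A;R]=\rho\sigma .
\end{equation}

Next fix $t\in T$ and write $E=E_{z'_t}$. The first coordinate of $\E[B;E]$ shows that $E\cap R$ has probability $(n-1)\rho$. So $E\setminus R$ and $R\setminus E$ each have probability $\rho$. By \eqref{e:R}, $\E[B;E\setminus R]=\rho t$, and hence $B=t$ on $E\setminus R$. As $t$ varies, these $M$ events are disjoint, and they partition the complement of $R$.

Finally, $\E[A;E]=\rho\sigma=\E[A;R]$. Removing the common part $E\cap R$ gives
\[
\E[A;E\setminus R]=\E[A;R\setminus E]\in\rho\conv K .
\]
Summing over $t$ and adding $\E[A;R]$ yields $\E A\in\rho\sigma+M\rho\conv K$. The vector of effects therefore lies in $\ell+w\conv K$.

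\paragraph{The conditional bounds.} Apply \eqref{e:nat} with a level $z'_t$ in the terms involving $a$ and with $z_\circ$ in the terms involving $b$. This shows that the natural interval of stratum $s$ is contained in $[\ell_s,\ell_s+w]$. Both endpoints are attained by the distributions above, because coordinate $s$ takes both values on $K$. Hence the natural and Balke--Pearl intervals both equal $[\ell_s,\ell_s+w]$. \qed

\end{document}
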